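\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The value of control variates\\
in optimized mixture importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance of mixture importance sampling can be lowered by
optimizing the mixture weights and by using the components as control
variates. \citet{heowen} found numerically that the second step adds
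little to the first. We give sharp limits on what it can add, treating
the weights and coefficients as known. Take a nonnegative integrand and
weights that are exactly optimal without control variates. Then a
control variate whose fitted function is nonnegative gains at most a
factor $1+2/\sqrt3\doteq2.155$, as does any nonnegative multiple
importance sampling heuristic. This constant is best possible.
The gain can be far larger when the weights change too. For the
integrand $\|x-x_0\|^{-\gamma}$ under a Gaussian distribution on
$\real^d$, with $0<\gamma<d/2$, the least variance attainable from $J$
Gaussian proposals is $\exp(-\pi\sqrt{2(d-\gamma)J})$ without control
variates and $\exp(-2\pi\sqrt{(d-\gamma)J})$ with them, up to powers of
$J$. In that problem, control variates are asymptotically worth a
doubling of the number of components.
\end{abstract}

\section{Introduction}

When an integrand is singular or describes a rare event, one importance
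sampling density seldom fits it well. A usual remedy is to sample from
a mixture of proposals $q_1,\dots,q_J$ with weights
$\alpha_1,\dots,\alpha_J$. One can then tune the weights, and one can
also change how the sampled values are combined. The heuristics of
\citet{veachguibas} are changes of the second kind. So are the control
variates of \citet{owenzhou}, which exploit the known integrals of the
$q_j$.

\citet{heowen} proved that the variance is jointly convex in the weights
and the control variate coefficients, and they minimized it in two
examples. Tuning the weights alone gained factors of about $19$ for a
singular integrand and $25$ for a rare event. Joint optimization gained
further factors of only $1.17$ and $1.01$. Their theory does not say
whether such small gains are to be expected, or what better proposals
could have achieved.

In this paper we show that there is a universal limit behind the first
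question. Suppose that the integrand is nonnegative and that the weights
minimize the variance of plain mixture sampling. Then no nonnegative
heuristic, and no control variate with a nonnegative fit, gains more
than a factor $1+2/\sqrt3$. Three proposals suffice to approach that
factor. At these weights the additive regret bound of \citet{veach} for
the balance heuristic therefore has a multiplicative counterpart. We
also find the sharp factor for fits that take negative values. If the
weights may change as well, then nonnegative coefficients can at best
square a small relative variance, apart from a constant factor.

For the second question we find the optimal rates in the singular
example of \citet{heowen}, as $J\to\infty$. Among all lists of $J$
Gaussian proposals, joint optimization raises the best variance to the
power $\sqrt2$, up to powers of $J$, even when coefficients of both
signs are allowed. Doubling $J$ has the same effect. The rates are
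unchanged if we allow instead arbitrary proposals that factor, together
with the nominal density, over two fixed blocks of coordinates.

Section~\ref{sec:back} gives our notation. Section~\ref{sec:general}
has the bounds for general proposals. Section~\ref{sec:singular} treats
the singular example. Section~\ref{sec:disc} discusses earlier work and
what remains open, and Section~\ref{sec:proofs} has the proofs.

\section{Mixtures, control variates and heuristics}\label{sec:back}

We wish to compute $\mu=\int g(x)\rd x$, where $g=fp$ for an integrand
$f$ and a probability density $p$. Throughout, $f\ge0$ and
$0<\mu<\infty$. The proposals $q_j$ are densities that vanish wherever
$p$ does, and integrals are over $\{p>0\}$. Let $S$ be the set of
probability vectors $\alpha$ for which $q_\alpha=\sum_j\alpha_jq_j$ is
positive wherever $p$ is. The average of $g/q_\alpha$ over $n$
independent draws $x_i\sim q_\alpha$ has variance $\sigma^2_\alpha/n$,
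where
$$
\sigma^2_\alpha=\int\frac{g^2}{q_\alpha}-\mu^2
=\int\frac{(g-\mu q_\alpha)^2}{q_\alpha}.
$$

For $\beta\in\real^J$ put $g_\beta=\sum_j\beta_jq_j$. The control
variate estimate is
$$
\frac1n\sum_{i=1}^n\frac{g(x_i)-g_\beta(x_i)}{q_\alpha(x_i)}
+\sum_{j=1}^J\beta_j.
$$
Adding a multiple of $\alpha$ to $\beta$ does not change it. We
therefore always normalize $\beta$ so that $\sum_j\beta_j=\mu$, and we
call $g_\beta$ the \emph{fit}. The variance is then
$\sigma^2_{\alpha,\beta}/n$, where
\begin{equation}\label{eq:cv}
\sigma^2_{\alpha,\beta}=\int\frac{(g-g_\beta)^2}{q_\alpha}
\ge\Bigl(\int|g-g_\beta|\Bigr)^2.
\end{equation}
Both estimators of \citet{heowen} have this form once $p$ is put in the
list of proposals. As in their analysis, we ignore the error from
estimating $\alpha$ and $\beta$.

Multiple importance sampling draws $n\alpha_j$ points from each $q_j$.
A \emph{heuristic} is a set of functions $\omega_j$ that sum to one,
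with $\omega_j=0$ wherever $\alpha_jq_j=0$. The sample from $q_j$ is
used to estimate $\beta_j=\int\omega_jg$, and the results are added. The
sum has variance $\sigma^2_{\alpha,\omega}/n$, where
\begin{equation}\label{eq:mis}
\sigma^2_{\alpha,\omega}
=\sum_{j:\alpha_j>0}\int_{q_j>0}
\frac{(\omega_jg-\beta_jq_j)^2}{\alpha_jq_j}
\ge\sigma^2_{\alpha,\beta}.
\end{equation}
The inequality is Cauchy--Schwarz at each $x$. This link between
heuristics and control variates is developed by \citet{konda}. If all
$\omega_j\ge0$, then all $\beta_j\ge0$. The balance heuristic
$\omega^{\mathrm{BH}}_j=\alpha_jq_j/q_\alpha$ is stratified mixture
sampling, so $\sigma^2_{\alpha,\omega^{\mathrm{BH}}}\le\sigma^2_\alpha$.

\section{Limits on the gain}\label{sec:general}

We first hold the weights at their optimal values for plain mixture
sampling. Then we let them vary along with $\beta$.

\subsection{Fixed optimal weights}

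\begin{definition}
Let $\sigma_*^2=\inf_{\alpha\in S}\sigma^2_\alpha$. The weights
$\alpha\in S$ are \emph{variance optimal} if
$\sigma^2_\alpha=\sigma^2_*<\infty$.
\end{definition}

Our bound depends on how far the fit goes below zero. For $b\ge0$ define
\begin{equation}\label{eq:G}
a=2+b-\sqrt{(1+b)(3+b)}\quad\text{and}\quad
G(b)=\frac1{a(2-a)}=b+2+\frac{(1-a)^2}{4-2a}.
\end{equation}
Then $G(0)=1+2/\sqrt3$, and $b+2<G(b)<b+9/4$ for every $b\ge0$.

\begin{theorem}\label{thm:ceiling}
Let $f\ge0$, let $\alpha$ be variance optimal, and put
$\rho=(\mu^2+\sigma^2_\alpha)^{1/2}$. Suppose that
$g_\beta\ge-b\rho q_\alpha$ for some $b\ge0$, and that $\beta_j\ge0$
whenever $\alpha_j=0$. Then
$$\sigma^2_\alpha\le G(b)\,\sigma^2_{\alpha,\beta}.$$
\end{theorem}
\begin{proof}
See Section~\ref{pf:ceiling}.
\end{proof}

If every $\alpha_j>0$, then any $\beta$, including the least squares
coefficient, meets these conditions with
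$b=\max_j\max(0,-\beta_j)/(\rho\alpha_j)$. The reason for the bound is
that optimal weights make the \emph{square} of $g/q_\alpha$ uncorrelated
with the control variates. A nonnegative random variable is correlated
with its own square, and that limits how well the control variates can
predict $g/q_\alpha$.

\begin{corollary}\label{cor:veach}
Let $f\ge0$ and let $\alpha$ be variance optimal. For every nonnegative
heuristic $\omega$,
$$
\sigma^2_{\alpha,\omega^{\mathrm{BH}}}\le\sigma^2_\alpha
\le\Bigl(1+\frac2{\sqrt3}\Bigr)\sigma^2_{\alpha,\omega}.
$$
\end{corollary}
\begin{proof}
Combine \eqref{eq:mis} with Theorem~\ref{thm:ceiling} for $b=0$.
\end{proof}

For general weights, \citet[Theorem 9.2]{veach} bounds
$\sigma^2_{\alpha,\omega^{\mathrm{BH}}}-\sigma^2_{\alpha,\omega}$ by
$(1/\min_j\alpha_j-1)\mu^2$. That is at least $(J-1)\mu^2$, so it says
little about low variance problems. The power heuristic was designed for
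those problems. Corollary~\ref{cor:veach} shows that at variance optimal
weights it gains at most a factor of $2.155$, however large $J$ is and
however small the variance.

\begin{theorem}\label{thm:sharp}
For every $b\ge0$ there are problems with $J=3$ that satisfy the
conditions of Theorem~\ref{thm:ceiling} and have
$\sigma^2_\alpha/\sigma^2_{\alpha,\beta}$ arbitrarily close to $G(b)$.
There are also problems with $J=3$ and rational $\alpha$ that satisfy
the conditions of Corollary~\ref{cor:veach} and have
$\sigma^2_{\alpha,\omega^{\mathrm{BH}}}/\sigma^2_{\alpha,\omega}$
arbitrarily close to $1+2/\sqrt3$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:sharp}.
\end{proof}

Because $G(b)\to\infty$, some restriction on the fit is necessary.

\subsection{Joint optimization}

Next we compare $\sigma^2_*$ with what control variates achieve at any
other weights.

\begin{theorem}\label{thm:joint}
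If $\alpha\in S$ and all $\beta_j\ge0$, then
$$\sigma^2_*\le\sigma^2_{\alpha,\beta}+2\mu\,\sigma_{\alpha,\beta}.$$
For every $s>0$, equality is approached by problems with $J=2$ in which
$\sigma_{\alpha,\beta}/\mu\to s$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:joint}.
\end{proof}

By \eqref{eq:mis}, the bound covers nonnegative heuristics with any
sample counts. If $v=\sigma^2_*/\mu^2$, none of these methods has a
relative variance below $(\sqrt{1+v}-1)^2$. This is about $v$ for large
$v$ and about $v^2/4$ for small $v$. With nonnegative coefficients, a
large gain is thus possible only when the best mixture is already
accurate. The next section shows that it then occurs in a natural
problem.

\section{The singular example}\label{sec:singular}

Let $p$ be a nondegenerate Gaussian density on $\real^d$, and let
\begin{equation}\label{eq:sing}
f(x)=\|x-x_0\|^{-\gamma},\qquad 0<\gamma<d/2.
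\end{equation}
For $\gamma\ge d/2$ every finite Gaussian mixture gives an infinite
second moment. \citet{heowen} take $d=5$, $\gamma=2.4$ and $51$ Gaussian
proposals. We allow any proposals from one of two classes $\cq$.
\begin{enumerate}
\item[(G)] All nondegenerate Gaussian densities, with arbitrary means
and covariances.
\item[(P)] For $d\ge2$, fix a split of $\real^d$ into two nonzero
orthogonal subspaces over which $p$ factors. Then $\cq$ consists of all
densities that factor over this split.
\end{enumerate}
The eigenvectors of the covariance of $p$ always provide such a split.
Class (P) contains $p$, all isotropic Gaussians, and all products of
histograms or of $t$ densities in coordinates adapted to the split.

Let $V_J$ be the infimum of $\sigma^2_\alpha$ over all lists of at most
$J$ proposals from $\cq$ and all $\alpha\in S$. Let $V_J^\cv$ be the
corresponding infimum of $\sigma^2_{\alpha,\beta}$, with no restriction
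on the signs of the $\beta_j$.

\begin{theorem}\label{thm:rates}
For the integrand \eqref{eq:sing}, Gaussian $p$, and either class (G) or
class (P), as $J\to\infty$,
\begin{align*}
\log V_J&=-\pi\sqrt{2(d-\gamma)J}+O(\log J),\quad\text{and}\\
\log V_J^\cv&=-2\pi\sqrt{(d-\gamma)J}+O(\log J).
\end{align*}
Both rates are attained by Gaussian proposals
$q_j(x)\propto p(x)\exp(-s_j\|x-x_0\|^2)$. The second is attained with
equal weights $\alpha_j$ and positive coefficients $\beta_j$.
\end{theorem}
\begin{proof}
See Sections~\ref{pf:ladder} through~\ref{pf:product}.
\end{proof}

The proposals are explicit. All but $O(\sqrt J)$ of them have
$s_j=Ae^{-h\sqrt j}$ with $\log A=h\sqrt J-O(1)$. Without control
variates $h=\pi\sqrt{8/(d-\gamma)}$, and with them $h$ is smaller by a
factor $\sqrt2$. The scales thin out toward the singularity, unlike the
geometric sequence used by \citet{heowen}. For their $d$ and $\gamma$,
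the exponents are about $-7.16\sqrt J$ and $-10.13\sqrt J$.

\begin{corollary}\label{cor:double}
In the setting of Theorem~\ref{thm:rates}, the least number of proposals
needed for $\sigma^2_\alpha\le v$ is asymptotic to
$$\frac{\log^2(1/v)}{2\pi^2(d-\gamma)}\quad\text{as $v\to0$.}$$
The least number needed for $\sigma^2_{\alpha,\beta}\le v$ is
asymptotically half as large. No heuristic, with any sample counts,
needs asymptotically fewer than that half. At variance optimal weights,
nonnegative fits and nonnegative heuristics need asymptotically at least
the full number.
\end{corollary}
\begin{proof}
Invert the rates in Theorem~\ref{thm:rates}. The last two claims follow
from \eqref{eq:mis} and Theorem~\ref{thm:ceiling}.
\end{proof}

In this problem, with well placed proposals and large $J$, equal weights
with control variates beat every optimized plain mixture from $\cq$ by a
factor that grows faster than any power of $J$. They do so by heavily
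oversampling the singularity. Without control variates that oversampling
would itself add variance.

\section{Discussion}\label{sec:disc}

Our results support the joint optimization proposed by \citet{heowen}.
Optimizing $\alpha$ first and adding a nonnegative fit afterwards gains
at most a factor of $2.155$. In the singular example, choosing the two
together halves the number of proposals needed.

The first order condition for optimal weights used in
Theorem~\ref{thm:ceiling} is known, and it underlies the algorithm of
\citet{douc}. \citet{konda} found the optimal heuristic for given sample
counts, and pointed out that Veach's bound requires $\omega_j\ge0$. We
know of no earlier multiplicative bound like those in
Theorem~\ref{thm:ceiling} and Corollary~\ref{cor:veach}.

Theorem~\ref{thm:rates} draws on approximation theory. Gaussian sums
for singular functions have long been built from the trapezoidal rule
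\citep{kutz,beylkin}. We take from \citet{herremans}, who study rational
approximation, the use of that rule after a square root substitution and
the compression of its slowly varying terms. Our lower bound for class
(G) is an alternation argument in the manner of de la Vall\'ee Poussin,
with the zero count of \citet{kalai}.

The closest work on that side is \citet{sharp}, which obtains sharp
rates for Gaussian sums with free centers, widths and signs. For uniform
approximation of radial profiles such as Mat\'ern kernels on a ball, it
shows by restriction to a diameter that general Gaussians do not improve
on positive concentric ones. We claim no priority for that principle.
Our target is unbounded and our error is an integral whose denominator
is also being optimized, which is what produces two different exponents.
Class (P) is not limited to Gaussians and needs a rank argument instead.
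\citet{ma} use a rank argument for Gaussian location mixtures, and
exponents of the present form appear in the work of \citet{widom} on
Hankel matrices.

There are some limitations. Theorem~\ref{thm:ceiling} requires exactly
optimal weights, so it does not apply literally to experiments that
estimate $\alpha$ and bound it away from zero. We have not evaluated the
$O(\log J)$ terms in Theorem~\ref{thm:rates}, so it gives no numerical
prediction at $J=51$. The balance heuristic with freely chosen counts
has a rate between our two rates, and we have not determined it. The
optimal rates for the rare event example of \citet{heowen} also remain
open here.

\section{Proofs}\label{sec:proofs}

In the first two proofs we write $M=1+b$. The number $a$ in
\eqref{eq:G} satisfies $(1-a)^2=2aM$ and $0<a\le2-\sqrt3<1/2$.

\subsection{Proof of Theorem~\ref{thm:ceiling}}\label{pf:ceiling}

Scale $f$ so that $\rho=1$. Put $w=g/q_\alpha\ge0$ and
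$m=g_\beta/q_\alpha\ge-b$, and let $\e$ denote expectation under
$q_\alpha$. Then $\e(w^2)=1$.

For $\tau>0$, comparing $q_\alpha$ with the mixture
$(q_\alpha+\tau q_j)/(1+\tau)$ gives
$\int g^2/(q_\alpha+\tau q_j)\ge1/(1+\tau)$. Subtract this from
$\int g^2/q_\alpha=1$ and divide by $\tau$ to get
$$\int\frac{g^2q_j}{q_\alpha(q_\alpha+\tau q_j)}\le\frac1{1+\tau}.$$
By monotone convergence, $\int w^2q_j\le1$. These numbers have
$\alpha$-weighted average one, so equality holds whenever $\alpha_j>0$.
It follows that $mw^2$ is integrable and that
\begin{equation}\label{eq:kkt}
\e\bigl((m-1)(w^2-1)\bigr)=\sum_j\beta_j\Bigl(\int w^2q_j-1\Bigr)\le0.
\end{equation}

We claim that for all $w\ge0$ and $m\ge-b$,
$$Q=(w-m)^2+2a(m-1)(w^2-1)-a(2-a)(w-1)^2\ge0.$$
Write $y=w-1\ge-1$ and $z=m-1\ge-M$. Expanding, and using
$(1-a)^2=2aM$, gives two expressions for $Q$:
\begin{align*}
Q&=\bigl(z-(1-a)y\bigr)^2+2a(1+y)yz\\
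 &=2a(M+z)y^2+z^2-2(1-2a)yz.
\end{align*}
The first is nonnegative when $yz\ge0$ and the second when $yz\le0$.
Now $\e(Q)\ge0$ and \eqref{eq:kkt} yield
$$
\sigma^2_{\alpha,\beta}=\e\bigl((w-m)^2\bigr)
\ge a(2-a)\,\e\bigl((w-1)^2\bigr)\ge a(2-a)\sigma^2_\alpha.\quad\Box
$$

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

Take $W>1$, $R>1$ and four disjoint unit intervals $D_1,\dots,D_4$. We
define the problem by the following constant values, where $\Lambda$ is
the sum of all entries in the first three columns.
\begin{center}
\begin{tabular}{ccccc}
\toprule
 &$\Lambda\alpha_1q_1$&$\Lambda\alpha_2q_2$&$\Lambda\alpha_3q_3$&$f^2$\\
\midrule
$D_1$&$(1-a)/(W^2-1)$&$0$&$0$&$W^2$\\
$D_2$&$0$&$M$&$0$&$0$\\
$D_3$&$R$&$0$&$MR$&$1-(1-a)/R$\\
$D_4$&$0$&$R$&$(1-a)R$&$1+M/R$\\
\bottomrule
\end{tabular}
\end{center}
Let $p=q_\alpha$, so that $g/q_\alpha=f$. Each of the first three
columns is orthogonal to $f^2-1$. Hence $\int f^2q_j=1$ for every $j$,
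and $\rho=1$. For any $\alpha'\in S$,
$$
1=\Bigl(\int fg\Bigr)^2\le\int\frac{g^2}{q_{\alpha'}}\int f^2q_{\alpha'}
=\int\frac{g^2}{q_{\alpha'}},
$$
so $\alpha$ is variance optimal.

Let $R\to\infty$ with $W$ fixed. Then $\Lambda$ has order $R$, each
$\alpha_j$ has a positive limit, and $\int fq_j=1+O(1/R)$ for each $j$.
Therefore $\mu=1+O(1/R)$ and
$$\Lambda\sigma^2_\alpha\to M+(1-a)\frac{W-1}{W+1}.$$
Put $(m_1,m_2,m_3)=(-b,a,2)$. The table shows that
$\sum_jm_j\alpha_jq_j=q_\alpha$ on $D_3\cup D_4$. Choose
$\beta_1=m_1\alpha_1$, $\beta_2=m_2\alpha_2$ and
$\beta_3=\mu-\beta_1-\beta_2=m_3\alpha_3+O(1/R)$. Then
$g_\beta/q_\alpha$ equals $-b$ on $D_1$, $a$ on $D_2$, and $1+O(1/R)$ on
$D_3\cup D_4$. The conditions of Theorem~\ref{thm:ceiling} hold for
large $R$, and
\begin{equation}\label{eq:limit}
\Lambda\sigma^2_{\alpha,\beta}\to Ma^2+(1-a)\frac{(W+b)^2}{W^2-1}.
\end{equation}
As $W\to\infty$, the ratio of these two limits tends to
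$(M+1-a)/(Ma^2+1-a)$. Substituting $M=(1-a)^2/(2a)$ shows that this is
$G(b)$.

For the second claim take $b=0$. Stratification subtracts
$\sum_j\alpha_j(\int fq_j-\mu)^2=O(R^{-2})$ from $\sigma^2_\alpha$, so
$\Lambda\sigma^2_{\alpha,\omega^{\mathrm{BH}}}$ and
$\Lambda\sigma^2_\alpha$ have the same limit. Define a nonnegative
heuristic by $\omega_j=\omega_j^{\mathrm{BH}}$ on $D_1\cup D_2$ and
$\omega_j=m_j\omega_j^{\mathrm{BH}}$ on $D_3\cup D_4$. A variance is at
most the mean square about any constant, so
$$
\sigma^2_{\alpha,\omega}\le\sum_j\int_{q_j>0}
\Bigl(\frac{\omega_jf}{\omega_j^{\mathrm{BH}}}-m_j\Bigr)^2\alpha_jq_j.
$$
The squared factor is $W^2$ on $D_1$, $a^2$ on $D_2$, and $O(R^{-2})$
elsewhere. Thus $\Lambda$ times the right side has the limit
\eqref{eq:limit}. Finally, with $M=1$ this construction is valid for
any $a\in(0,1)$, and the limits are continuous in $a$. Taking $a$, $W$
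and $R$ rational, with $a$ near $2-\sqrt3$, makes $\alpha$ rational.
$\Box$

\subsection{Proof of Theorem~\ref{thm:joint}}\label{pf:joint}

We may assume that $\sigma_{\alpha,\beta}<\infty$. For $\tau>0$ the
weights $(\beta+\tau\alpha)/(\mu+\tau)$ belong to $S$. By
Cauchy--Schwarz,
$$
\frac{g^2}{g_\beta+\tau q_\alpha}
\le g_\beta+\frac{(g-g_\beta)^2}{\tau q_\alpha}.
$$
Integrating gives
$\mu^2+\sigma_*^2\le(\mu+\tau)(\mu+\sigma^2_{\alpha,\beta}/\tau)$. Let
$\tau\downarrow\sigma_{\alpha,\beta}$ to obtain the bound.

For sharpness let $q_1$ and $q_2$ be uniform on disjoint intervals. Take
$g=(1-\epsilon)q_1+g_2$, where $g_2\ge0$ is supported on the second
interval, $\int g_2=\epsilon$ and $\int g_2^2/q_2=s^2$. Then $\mu=1$ and
$\sigma_*^2=(1-\epsilon+s)^2-1$. For $\beta=(1-\epsilon,\epsilon)$ we
have $\sigma^2_{\alpha,\beta}=(s^2-\epsilon^2)/\alpha_2$. Let
$\epsilon\to0$ and $\alpha_2\to1$. $\Box$

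\subsection{An approximation with oscillating error}\label{pf:ladder}

The rest of the paper proves Theorem~\ref{thm:rates}. We use the
notation
$$t=\|x-x_0\|^2,\qquad\nu=\gamma/2,\qquad\kappa=d/2-\nu,$$
so that $f=t^{-\nu}$. We treat both rates together by taking
$$
\lambda=\kappa/2\ \text{ for $V_J$},\qquad
\lambda=\kappa\ \text{ for $V_J^\cv$},\qquad\text{and}\qquad
h=\pi\sqrt{2/\lambda}.
$$
Let $A=e^Y$ be large. Positive constants $c$ and $C$ may change from
line to line, and depend only on $p$, $x_0$, $\gamma$ and the split in
class (P). We write $X\lesssim Z$ for $X\le CY^CZ$. In each part of the
proof we will choose $Y=h\sqrt J+O(\log J)$. Since
$2\lambda h=2\pi\sqrt{2\lambda}$ is the constant claimed in the theorem,
it suffices to bound the variance above and below by $A^{-2\lambda}$ in
the sense of $\lesssim$.

For $\tau>0$ define
$$
F(\tau)=\frac1{\Gamma(\nu)}\sum_{k=1}^\infty\frac h{2\sqrt k}
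\bigl(\tau e^{-h\sqrt k}\bigr)^\nu\exp\bigl(-\tau e^{-h\sqrt k}\bigr).
$$
The upper bounds need the size of $F-1$. The lower bound for class (G)
needs its signs too.

\begin{lemma}\label{lem:osc}
Let $\xi=\xi(\tau)>0$ solve $\log\tau=\pi\xi/(2\lambda)+\log\xi$. There
is a constant $\vartheta_0$ such that, with
$\vartheta(\tau)=\pi\xi^2/(4\lambda)+\xi+\vartheta_0$,
$$
F(\tau)-1=\frac{2\sqrt{2\pi}}{\Gamma(\nu)}\,
\xi^{\nu+\lambda-1/2}\,\tau^{-\lambda}
\bigl(\cos\vartheta(\tau)+o(1)\bigr)\quad\text{as $\tau\to\infty$.}
$$
\end{lemma}

\begin{proof}
Put $\ell=\log\tau$, $\Phi(y)=\exp(\nu y-e^y)$ and
$E(y)=\exp(i\lambda(\ell-y)^2/\pi)$. In the half plane $\re y<\ell$, the
solutions of $E(y)=1$ are $y_k=\ell-h\sqrt k$ for $k\ge1$. The residue
of $\Phi/(1-E)$ at $y_k$ is $h\Phi(y_k)/(4\pi i\sqrt k)$. Also
\begin{equation}\label{eq:modE}
|E(y)|=\exp\bigl(2\lambda(\ell-\re y)\im y/\pi\bigr).
\end{equation}

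Let $\eta(u)$ be $u/2$ clipped to $[-1/2,1/2]$, and let $y_0=\ell-h/2$.
Let $\cc$ be the path
$$y=\log\xi-i\pi/2+z,\qquad z=u+i\eta(u),$$
followed from $u=-\infty$ until $\re y=y_0$, and then continued
vertically up to $y_0$. Apply the residue theorem to the region between
$\cc$ and its complex conjugate. We may close it on the left along
$\re y=\ell-h\sqrt{k+1/2}$ with $k\to\infty$. There $\Phi\to0$ and
$|1-E|$ is bounded below, since $\re E\le0$ in a fixed neighborhood of
the real axis and \eqref{eq:modE} applies outside it. Using
$E(\bar y)=1/\overline{E(y)}$, we obtain
\begin{equation}\label{eq:contour}
\Gamma(\nu)F(\tau)=\int_{-\infty}^{y_0}\Phi(y)\rd y
+2\re\int_\cc\frac{\Phi(y)E(y)}{1-E(y)}\rd y.
\end{equation}
The first integral is $\Gamma(\nu)+O(e^{-c\tau})$. The vertical piece of
$\cc$ contributes $O(e^{-c\tau})$, because there $|\im y|\le\pi/2-1/2$
and $E/(1-E)$ is bounded independently of $\tau$.

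On the rest of $\cc$, \eqref{eq:modE} gives $|E|\le e^{-\lambda h/\pi}<1$,
and $E\to0$ uniformly for $|u|\le1$. Substituting
$\ell-y=\pi\xi/(2\lambda)+i\pi/2-z$ and $e^y=-i\xi e^z$ gives
$$
\Phi E=\xi^\nu e^{-\pi\xi/2}e^{i(\vartheta(\tau)-\pi/4)}
\exp\Bigl(i\xi(e^z-1-z)+(\nu+\lambda)z+\frac{i\lambda z^2}\pi\Bigr),
$$
where $\vartheta_0=\pi(1-2\nu-\lambda)/4$. Because $u\eta(u)\ge0$, the
last factor has modulus at most
$$
\exp\bigl(-\xi\psi(u)+(\nu+\lambda)u\bigr),\qquad
\psi(u)=e^u\sin\eta(u)-\eta(u).
$$
Elementary bounds give $\psi(u)\ge u^2/4$ for $|u|\le1$,
$\psi(u)\ge1/4$ for $u\le-1$, and $\psi(u)\ge e^u/4$ for $u\ge1$. So the
integral of the last factor, divided by $1-E$, is $O(e^{-\xi/4})$ over
$|u|\ge1$. Over $|u|\le1$ we put $u=v/\sqrt\xi$. By dominated
convergence that part is asymptotic to
$$
\frac{1+i/2}{\sqrt\xi}\int_\real\exp\bigl(i(1+i/2)^2v^2/2\bigr)\rd v
=\sqrt{2\pi/\xi}\;e^{i\pi/4}.
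$$
Insert these estimates in \eqref{eq:contour} and use
$e^{-\pi\xi/2}=\xi^\lambda\tau^{-\lambda}$.
\end{proof}

The function $F(\tau)/\tau^\nu$ extends to a positive continuous
function on $[0,\infty)$. With Lemma~\ref{lem:osc}, this shows that for
all $\tau>0$,
\begin{equation}\label{eq:Fbounds}
c\min(\tau,1)^\nu\le F(\tau)\le C\quad\text{and}\quad
|F(\tau)-1|\le C(1+\tau)^{-\lambda}\log^C(3+\tau).
\end{equation}
Fix $s_0\in(0,1/2]$ with $\int e^{5s_0t}p(x)\rd x<\infty$.

\begin{lemma}\label{lem:finite}
For large $A$ there is a positive linear combination $f_A(t)$ of
$n_A\le Y^2/h^2+O(Y)$ exponentials $e^{-st}$ such that for all $t>0$,
$$
|f_A(t)-t^{-\nu}F(At)|\le CA^{-2\lambda}e^{2s_0t}
\quad\text{and}\quad f_A(t)\ge ce^{-s_0t}.
$$
Its exponents $s$ are the numbers $Ae^{-h\sqrt k}$, $k\ge1$, that exceed
$s_0$, together with at least one number in $(0,s_0]$.
\end{lemma}

\begin{proof}
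We have $t^{-\nu}F(At)=\sum_{k\ge1}v_ke^{-s_kt}$, where
$s_k=Ae^{-h\sqrt k}$ and $v_k=hs_k^\nu/(2\Gamma(\nu)\sqrt k)$. Keep the
$Y^2/h^2+O(Y)$ terms with $s_k>s_0$. The others define a positive
measure $\sum v_k\delta_{s_k}$ on $(0,s_0]$. Comparison with an integral
shows that its mass lies between two positive constants.

Replace this measure by its $K$-point Gauss quadrature rule, with
$K=\lceil dY\rceil$. The rule has positive weights, nodes in $(0,s_0]$,
and the same moments of orders $0,\dots,2K-1$. This gives the lower
bound on $f_A$. By Taylor's theorem the replacement changes the sum by
at most
$$
C\frac{(s_0t)^{2K}}{(2K)!}\le C4^{-K}e^{2s_0t}\le CA^{-d}e^{2s_0t},
$$
and $2\lambda<d$.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:rates}}

Choose $Y=h\sqrt J-C_1$, with the constant $C_1$ large enough that
$n_A\le J$. Take one proposal $q_j\propto pe^{-st}$ for each exponent
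$s$ of $f_A$. These proposals belong to both classes. Then $g_A=pf_A$ is
a positive combination of them, and $\mu_A=\int g_A$ is bounded. From
\eqref{eq:Fbounds} and Lemma~\ref{lem:finite},
$$
|t^{-\nu}-f_A(t)|\lesssim
\begin{cases}
t^{-\nu}(1+At)^{-\lambda},&t\le1,\\
A^{-\lambda}e^{2s_0t},&t>1.
\end{cases}
$$
Suppose that a density $q$ satisfies
\begin{equation}\label{eq:qlower}
\frac qp\gtrsim
\begin{cases}
(t+1/A)^{d/2-2\nu-2\lambda},&t\le1,\\
e^{-s_0t},&t>1.
\end{cases}
\end{equation}
Polar coordinates and the condition $d/2-2\nu>0$ then give
\begin{equation}\label{eq:upper}
\int\frac{(g-g_A)^2}q\lesssim A^{-2\lambda}
\biggl(\int_0^1\Bigl(\frac t{t+1/A}\Bigr)^{d/2-2\nu}\frac{\mathrm{d}t}t
+\int e^{5s_0t}p\biggr)\lesssim A^{-2\lambda}.
\end{equation}

For $\lambda=\kappa/2$ take $q_\alpha=g_A/\mu_A$. The exponent in
\eqref{eq:qlower} is $-\nu$, so that condition follows from
\eqref{eq:Fbounds} and Lemma~\ref{lem:finite}. The left side of
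\eqref{eq:upper} is the mean square of $g/q_\alpha-\mu_A$ under
$q_\alpha$, which is at least $\sigma^2_\alpha$.

For $\lambda=\kappa$ take equal weights $\alpha_j=1/n_A$. The exponent
in \eqref{eq:qlower} is now $-d/2$. The proposal with exponent $s$ is at
least $\max(1,cs^{d/2})pe^{-st}$. For $t\le1$ some exponent is within a
factor $e^h$ of $(t+1/A)^{-1}$, and for $t>1$ we can use an exponent
$s\le s_0$. So $q_\alpha$ satisfies \eqref{eq:qlower}. Take the positive
coefficients $\beta$ for which $g_\beta=\mu g_A/\mu_A$. By
\eqref{eq:upper} and Cauchy--Schwarz,
$(\mu-\mu_A)^2\lesssim A^{-2\lambda}$. Since
$g_A/\mu_A\le n_Aq_\alpha$,
$$
\int\frac{(g_A-g_\beta)^2}{q_\alpha}\le n_A(\mu-\mu_A)^2
\lesssim A^{-2\lambda}.
$$
With \eqref{eq:upper}, this gives
$\sigma^2_{\alpha,\beta}\lesssim A^{-2\lambda}$. $\Box$

\subsection{Lower bounds for class (G)}

\citet{kalai} prove that a nontrivial linear combination of $m$
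univariate Gaussian densities with distinct variances has at most $2m-2$
real zeros. Strict sign changes survive a small perturbation of the
variances. Hence any linear combination of $m$ univariate Gaussian
densities changes sign at most $2m-2$ times.

Choose $\tau_0\ge1$ so that for $\tau\ge\tau_0$ we have $\xi\ge1$ and
the $o(1)$ term in Lemma~\ref{lem:osc} is at most $1/4$ in absolute
value. Consider those intervals
$$I_k=\{t:|\vartheta(At)-k\pi|\le\pi/3\},\qquad k\in\mathbb{Z},$$
that lie in $[\tau_0/A,1]$, and let $N$ be their number. Direct
differentiation gives $\mathrm{d}\vartheta/\mathrm{d}\log\tau=\xi$, and
$\xi(A)=2\lambda Y/\pi-O(\log Y)$. Therefore
\begin{equation}\label{eq:count}
\int_{I_k}\frac{\mathrm{d}t}t\ge\frac cY\quad\text{and}\quad
N=\frac{\vartheta(A)}\pi-O(1)=\frac{2Y^2}{h^2}-O(Y\log Y).
\end{equation}
For large $A$, Lemmas~\ref{lem:osc} and~\ref{lem:finite} give
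\begin{equation}\label{eq:alt}
(-1)^k(g_A-g)\ge\epsilon(t)g\quad\text{for $t\in I_k$, where}\quad
\epsilon(t)=cY^{-1/2}(At)^{-\lambda}\le1.
\end{equation}
Here the error $O(A^{-2\lambda})$ from Lemma~\ref{lem:finite} is
negligible, because $\epsilon(t)t^{-\nu}\ge cY^{-1/2}A^{-\lambda}$.
Since $N-n_A\ge Y^2/h^2-O(Y\log Y)$, the choice $Y=h\sqrt J+C_2\log J$
with a large constant $C_2$ ensures that $N>n_A+J$.

Let $H$ be any linear combination of $J$ Gaussian densities on
$\real^d$. Any line through $x_0$ contains $2N$ segments on which $t$
ranges over one of the $I_k$, with $N$ on each side of $x_0$. We claim
that
\begin{equation}\label{eq:bad}
|g-H|\ge\epsilon(t)g\quad\text{throughout at least one of these
segments.}
\end{equation}
Otherwise, by \eqref{eq:alt}, every segment has a point where $g_A-H$
has the strict sign $(-1)^k$. That gives at least $2N-2$ sign changes
along the line. But on the line, $g_A-H$ is a combination of $n_A+J<N$
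univariate Gaussian densities, a contradiction.

Now integrate in polar coordinates, using full lines through $x_0$. For
$t=r^2\le1$ we have $g\,|r|^{d-1}|\mathrm{d}r|\ge ct^\kappa\rd t/t$.
When $\lambda=\kappa$, \eqref{eq:bad} and \eqref{eq:count} give
$$
\int|g-H|\ge c\min_k\int_{I_k}\epsilon(t)t^\kappa\frac{\mathrm{d}t}t
\gtrsim A^{-\lambda}.
$$
Taking $H=g_\beta$ in \eqref{eq:cv} proves that
$V_J^\cv\gtrsim A^{-2\lambda}$.

When $\lambda=\kappa/2$, take $H=\mu q_\alpha$. Where
$|g-H|\ge\epsilon g$ we have $H\le g+|g-H|\le2|g-H|/\epsilon$, and so
$(g-H)^2/H\ge\epsilon^2g/2$. Hence
$$
\sigma^2_\alpha=\mu\int\frac{(g-H)^2}H
\ge c\min_k\int_{I_k}\epsilon(t)^2t^\kappa\frac{\mathrm{d}t}t
\gtrsim A^{-2\lambda}.\quad\Box
$$

\subsection{Lower bounds for class (P)}\label{pf:product}

We construct a test function that is orthogonal to every proposal and
whose integral against $g$ is bounded below. Write $x-x_0=(x_1,x_2)$
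with $x_k\in\real^{d_k}$ and $t_k=\|x_k\|^2$, for $k=1,2$. Then
$p=p_1(x_1)p_2(x_2)$ and $q_j=q_{j1}(x_1)q_{j2}(x_2)$. Take
$Y=h\sqrt J$, and put
$$
\delta_k=\frac{(\kappa-\lambda)d_k}d\quad\text{and}\quad
W(x)=(t_1+1/A)^{-\delta_1}(t_2+1/A)^{-\delta_2}.
$$
Note that $0\le\delta_k<d_k/4$. Fix $B>1$ so that
$e^{-(B-1)t_k}/p_k(x_k)$ is bounded for both $k$.

\emph{A space of analytic functions.}
Let $L(z)=\log(1+A/z)$ and $\theta(z)=\pi L(z)^2/L(B+1)^2$, using
principal branches. For a unit vector
$(\phi_0,\dots,\phi_J)\in\real^{J+1}$, define
$$P(z)=\sum_{m=0}^J\phi_m\cos(m\theta(z)).$$
In the region $\Omega=\{|z|\ge1/2,\ |\arg z|\le\pi/2+1/Y\}$ we have
$$
|\im L|\le\pi/2+1/Y\quad\text{and}\quad
-1\le\re L\le\log(1+A/|z|)\le Y+O(1).
$$
Also $L(B+1)=Y+O(1)$ and $\pi^2J/Y^2=\lambda/2$. Therefore
$$
J|\im\theta|=\frac{2\pi J|\re L|\,|\im L|}{L(B+1)^2}
\le\frac\lambda2\log(1+A/|z|)+O(1),
$$
and $|P(z)|\lesssim(1+A/|z|)^{\lambda/2}$ in $\Omega$, uniformly in
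$\phi$. Put
$$
U_k(z)=z^{-d_k/2+\delta_k+\lambda/2}(1+z/A)^{-\delta_k-\lambda/2}P(z).
$$
Since $|1+z/A|\ge c(1+|z|/A)$ in $\Omega$,
\begin{equation}\label{eq:U}
|U_k(z)|\lesssim A^{\lambda/2}|z|^{-d_k/2}(1/|z|+1/A)^{-\delta_k}.
\end{equation}
The right side is a decreasing function of $|z|$.

\emph{The test function.}
For $t>0$ let $u_k(t)=(2\pi i)^{-1}\int e^{zt}U_k(z)\rd z$, integrating
upward along the two rays $z=r_0+re^{\pm i(\pi/2+1/Y)}$, $r\ge0$. For
$r_0\ge1$ these rays lie in $\Omega$ and have $|z|\ge r_0/2$. The
integral is real by symmetry, and it does not depend on $r_0$ by
Cauchy's theorem. Taking $r_0=1+1/t$ and using \eqref{eq:U} gives
$$
|u_k(t)|\lesssim A^{\lambda/2}e^t\,t^{d_k/2-1}(t+1/A)^{-\delta_k}.
$$
Taking $r_0=1$, applying Fubini's theorem, and closing the contour to
the right gives $\int_0^\infty e^{-zt}u_k(t)\rd t=U_k(z)$ for real
$z>1$. Define
$$
T_k(x_k)=\frac{e^{-Bt_k}t_k^{1-d_k/2}u_k(t_k)}{p_k(x_k)}
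\quad\text{and}\quad T=T_1T_2.
$$
Then $|T|\lesssim A^\lambda W$. The conditions $\int T_1q_{j1}=0$ are at
most $J$ homogeneous linear equations in $\phi$. Choose a unit vector
that solves them. Then $\int TH=0$ for every linear combination $H$ of
the proposals.

\emph{Its integral against $g$.}
Use polar coordinates in each block, together with
$\Gamma(\nu)(t_1+t_2)^{-\nu}=\int_0^\infty s^{\nu-1}e^{-s(t_1+t_2)}\rd s$.
With $z=s+B$ this gives
$$
\int Tg=C\int_0^\infty s^{\nu-1}U_1(z)U_2(z)\rd s
=C\int_0^\infty s^{\nu-1}z^{-\nu}(1+z/A)^{-\kappa}P(z)^2\rd s.
$$
As $z$ increases from $B+1$ to $\infty$, $\theta$ decreases from $\pi$
to $0$, and $|\theta'(z)|\le C/z$. If $\theta\ge1/(J+1)$, then
$L(z)\ge c$ and so $z\le CA$. In that range the factor multiplying $P^2$
is at least $c/z$. Since $\int_0^\pi P^2\rd\theta\ge\pi/2$ and
$P^2\le J+1$,
$$\int Tg\ge c\int_{1/(J+1)}^\pi P^2\rd\theta\ge c(\pi/2-1).$$
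But $\int Tg=\int T(g-H)$. We conclude that
\begin{equation}\label{eq:D}
D=\int|g-H|\,W\gtrsim A^{-\lambda}.
\end{equation}

\emph{The variance bounds.}
When $\lambda=\kappa$ we have $W=1$, so \eqref{eq:cv} and \eqref{eq:D}
give $V_J^\cv\gtrsim A^{-2\lambda}$.

When $\lambda=\kappa/2$ we have $W\le A^\lambda$, and also
$\int W^2g\le CY$. Indeed, the ball $t\le1/A$ contributes at most
$A^\kappa\cdot CA^{-\kappa}$. Outside it,
$W^2\le t^{-\kappa}(t_1/t)^{-2\delta_1}(t_2/t)^{-2\delta_2}$. The
angular factor is integrable because $2\delta_k<d_k/2$, and the radial
integral is $O(1+\int_{1/A}^1\mathrm{d}t/t)$. With $H=\mu q_\alpha$,
Cauchy--Schwarz now gives
$$
\mu D^2\le\sigma^2_\alpha\int W^2H
\le\sigma^2_\alpha\bigl(CY+A^\lambda D\bigr).
$$
The ratio $D^2/(CY+A^\lambda D)$ increases with $D$. By \eqref{eq:D},
$\sigma^2_\alpha\gtrsim A^{-2\lambda}$, which completes the proof of
Theorem~\ref{thm:rates}. $\Box$

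\end{document}
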